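# A Short Proof of Consistency for Covariance Matching Based Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Owrang, Bresler and Jansson that the extended Fisher information criterion, applied to a covariance matching problem, recovers the common support of multiple measurement vectors. We prove it, with the same penalty threshold, from one identity for nested models and one tail bound. Under the Gaussian approximation used in the original proof, the tail bound is that of a chi-square variable. We also establish the bound for the exact distribution of the data, which removes the approximation. The original statement does not say how fast the number of measurement vectors must grow, and two examples show that it is false for unrestricted growth. Our statements therefore make the required growth explicit.

*Keywords:* Model selection, covariance matching, extended Fisher information criterion, support recovery, Wishart matrix

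## 1. Introduction

Information criteria can select variables consistently even when the candidates outnumber the equations, provided that the penalty accounts for the size of the model space. Chen and Chen [1] showed this for the extended Bayesian information criterion (EBIC). The extended Fisher information criterion (EFIC) [2] adds a log-determinant to the penalty. Owrang, Bresler and Jansson [3] combined EFIC with covariance matching [4] to find a sparse support in spatially correlated noise. Their main result, [3, Theorem 2], is the consistency of this procedure.

The proof in [3] uses a rank lemma and three estimates on the transformed design matrix. It then imports a determinant expansion and two maximal inequalities from [2]. It also treats the residual as Gaussian and the design as given, although both come from the same sample covariance. Such dependence is a known source of bias [5]. Related proofs for ordinary regression [6, 7] do not face this difficulty. Neither does the analysis of EBIC for covariance structures in [8], which uses quasi-likelihood or unweighted least squares. We know of no other proof of the theorem in [3].

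In this paper, we compare only nested models. The determinant ratio is then a product of Gram–Schmidt lengths, and one singular value bound controls the rank, the determinant and the signal strength. The proof uses no result of [2, 3]. The division into overfitted and misfitted models and the chi-square union bound are standard [1, 6], as is passing through the union of a candidate with the true support; see e.g. [9].

Theorem 1 is the result in the Gaussian model in which [3] argues. Theorem 2 obtains the same conclusion for the actual data from one further lemma. Both carry explicit conditions on the number of measurement vectors. Section 4 shows that the statement printed in [3], read without such conditions, is false.

## 2. Method

### 2.1. Data Model and Problem Formulation

We observe $L\ge m$ independent zero mean circular Gaussian vectors $y(t)\in\mathbb C^m$ with covariance

$$R=\sum_{i\in\mathcal S}p_i\,a_ia_i^H+\Sigma .$$

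The vectors $a_1,\dots,a_N$ are known, and the support satisfies $1\le|\mathcal S|\le K$. We set $p_i=0$ outside $\mathcal S$. The positive definite matrix $\Sigma$ lies in the real span $V_\emptyset$ of known, linearly independent Hermitian matrices $Q^{(1)},\dots,Q^{(\kappa)}$. The sample covariance is $\hat R=L^{-1}\sum_t y(t)y(t)^H$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

As in the proof in [3], $K$ is constant, the nonzero powers $p_i$ are bounded above and below by positive constants, and

$$\|R\|=O\big(\max_i\|a_i\|^2\big). \tag{1}$$

The normalization (1) is used in [3, Lemma 2]. It follows from $\|\Sigma\|=O(1)$ whenever $\max_i\|a_i\|$ stays away from zero. The two hypotheses of [3] on the design are the following.

**Restricted eigenvalue property:** For every $|\mathcal I|\le 2K$, the matrices $a_ia_i^H$, $i\in\mathcal I$, and $Q^{(1)},\dots,Q^{(\kappa)}$, scaled to unit Frobenius norm, have a Gram matrix whose eigenvalues are at least a constant $C_{\min}>0$.

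**Norm condition:** For a constant $r\ge0$, $\min_{i,j}\|a_i\|^2/\|a_j\|^2=\Omega(m^{-r})$.

### 2.2. The Covariance Model

For positive definite $M$, equip the Hermitian matrices with the inner product $\langle X,Y\rangle_M=\operatorname{tr}(M^{-1}XM^{-1}Y)$. Its norm is $\|X\|_M=\|M^{-1/2}XM^{-1/2}\|_F$. Since $\|DXD^H\|_F\le\|D\|^2\|X\|_F$,

$$M\preceq\lambda M'\quad\Longrightarrow\quad\|X\|_M\ge\|X\|_{M'}/\lambda . \tag{2}$$

Let $V_{\mathcal I}=V_\emptyset+\operatorname{span}\{a_ia_i^H:i\in\mathcal I\}$, and put $l=\dim V_{[N]}-\kappa\le m^2$. Let $B$ be the $\hat R$-orthogonal projection onto the orthogonal complement of $V_\emptyset$ in $V_{[N]}$, written in orthonormal coordinates. Covariance matching produces the vectors

$$z=B\hat R,\qquad \phi_i=B(a_ia_i^H)$$

in $\mathbb R^l$. With $\Phi=[\phi_1,\dots,\phi_N]$, we have $BR=\Phi p$. These are the quantities of [3, Eq. (5)], because the weighting there is $\operatorname{vec}(X)^H(\hat R^T\otimes\hat R)^{-1}\operatorname{vec}(X)=\|X\|_{\hat R}^2$.

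Write $\Pi_{\mathcal I}$ for the projector onto the span of the columns $\Phi_{\mathcal I}$. By construction,

$$\|\Phi x\|=\operatorname{dist}_{\hat R}\Big(\sum_i x_ia_ia_i^H,V_\emptyset\Big),\qquad \|\Pi_{\mathcal I}^\perp\Phi p\|=\operatorname{dist}_{\hat R}(R,V_{\mathcal I}). \tag{3}$$

For $\mathcal I\subset\mathcal J$, the number $\|(\Pi_{\mathcal J}-\Pi_{\mathcal I})BX\|$ is the length of the $\hat R$-orthogonal projection of $X$ onto the complement of $V_{\mathcal I}$ in $V_{\mathcal J}$. We measure the signal strength by the deterministic quantity

$$\mu=\min\{\operatorname{dist}_R(R,V_{\mathcal I}):|\mathcal I|\le K,\ \mathcal S\not\subset\mathcal I\}.$$

### 2.3. The Sample Covariance

The matrix $W=R^{-1/2}\hat RR^{-1/2}$ is the sample covariance of $L$ standard complex Gaussian vectors. We use the standard fact that, for an absolute constant $C_0$ and all $L\ge m$, the event

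$$\mathcal E:\quad\|W-I\|\le\delta,\qquad\delta=C_0\sqrt{m/L},$$

has probability at least $1-2e^{-m}$. See [10, Theorem 5.39 and Remark 5.40], applied to the stacked real and imaginary parts. Since $m\ge\sqrt l$, the failure probability is smaller than any fixed power of $1/l$.

## 3. Consistency of EFIC

For a constant $c>0$, put $\beta=\ln L+2c\ln N$. The EFIC estimate $\hat{\mathcal I}$ minimizes

$$g(\mathcal I)=L\|\Pi_{\mathcal I}^\perp z\|^2+\ln\det(\Phi_{\mathcal I}^T\Phi_{\mathcal I})+\beta|\mathcal I|$$

over $1\le|\mathcal I|\le K$. For $\mathcal I\subset\mathcal J$, append the columns in $\mathcal J\setminus\mathcal I$ to $\Phi_{\mathcal I}$ one at a time. Let $\rho_i\le\|\phi_i\|$ be the distance from $\phi_i$ to the span of the columns preceding it. Each step multiplies the Gram determinant by $\rho_i^2$, so

$$g(\mathcal J)-g(\mathcal I)=\sum_{i\in\mathcal J\setminus\mathcal I}(\beta+2\ln\rho_i)-L\|(\Pi_{\mathcal J}-\Pi_{\mathcal I})z\|^2. \tag{4}$$

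The calculations in [3] take place in what we call the *Gaussian model*. There, $\Phi$ is built from $\hat R$ as above, but $z=\Phi p+e$ with $e\sim\mathcal N(0,I/L)$ independent of $\hat R$.

**Theorem 1.** *Let the assumptions of Section 2.1 hold, and let $l\to\infty$ with $N=l^d$ for a constant $d>1$. Assume that*

$$L\mu^2/\ln L\to\infty \tag{5}$$

*and that, for a constant $\gamma>0$,*

$$c\ge1+\frac\gamma d-\frac{\ln L}{2d\ln l}+\frac{r\ln m}{d\ln l}. \tag{6}$$

*Then, in the Gaussian model, $\Pr\{\hat{\mathcal I}\ne\mathcal S\}\le l^{-\gamma+o(1)}$.*

**Theorem 2.** *The same conclusion holds for the actual data $z=B\hat R$ if, in addition,*

$$m\,(1+\kappa/\ln l)=o(L). \tag{7}$$

We make three comments on the relation to [3, Theorem 2].

First, the threshold there is (6) with $\gamma=1$, so the probability of exact recovery tends to one under that threshold. For $\gamma>1$, the error probabilities are summable in $l$. By the Borel–Cantelli lemma, $\hat{\mathcal I}=\mathcal S$ for all large $l$ with probability one. The almost sure argument in [3] likewise takes $\gamma>1$.

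Second, (5) says that the signal term dominates the logarithmic terms, which the last step of the proof in [3] asserts. It is the analogue of the identifiability conditions in [1, 6]. Lemma 1 gives $\mu=\Omega(m^{-r})$. Thus (5) is automatic when $r=0$, and Theorem 1 then holds for every $L\ge m$.

Finally, (5) and (7) both hold as soon as $L\ge m^3+m^{2r+1}$. Hence every design and noise structure of Section 2.1 is covered once $L$ is large enough. When $r=0$ and $\kappa=O(\ln l)$, it is enough that $L/m\to\infty$. The choice $L=4m\ln m$ in the simulations of [3] satisfies (7) for white noise, but not for general diagonal noise.

## 4. Examples

This section shows that neither (5) nor (7) can be omitted. It is not used in the proofs.

Let $K=d=2$, let $u_1,u_2$ be the first two coordinate vectors, and put $\Sigma=I-\frac12u_1u_1^H$. As the basis of $V_\emptyset$, take $\Sigma$ and the elementary off-diagonal Hermitian matrices supported in the first two rows and columns. This basis is orthogonal, and $\kappa=4m-5$. Let $a_1=u_1$ and $a_2=u_2$. Draw the remaining columns independently and uniformly from the unit sphere, with $N=(m^2-\kappa)^2$.

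Almost surely the $a_ia_i^H$ span all Hermitian matrices, so $l=m^2-\kappa$. For $i\ne j$,

$$\Pr\{|a_i^Ha_j|^2>m^{-1/2}\}\le(1-m^{-1/2})^{m-1}.$$

By a union bound, we can fix a realization in which no pair exceeds this level. The $a_ia_i^H$ are then asymptotically orthogonal to each other and to $V_\emptyset$. Thus the restricted eigenvalue property holds for large $m$.

*Condition (5).* Rescale $a_2$ to $u_2/m$, so that $r=2$, and take $L=m^3$. Then (7) holds. Compare $\mathcal S=\{1\}$ with $\mathcal S=\{1,2\}$, where $p_1=1/2$ and, in the second case, $p_2=1$. The Kullback–Leibler divergence between the two laws of the data is

$$L\big(m^{-2}-\ln(1+m^{-2})\big)\le\frac1{2m}.$$

By Pinsker's inequality, no estimator is consistent for both supports. This remains true in the Gaussian model, where the conditional means of $\sqrt L\,z$ differ by $\sqrt L\,\|\phi_2\|=O_p(m^{-1/2})$.

*Condition (7).* Keep $a_2=u_2$, so that $r=0$ and (5) holds. Take $\mathcal S=\{1\}$ and $p_1=1/2$, which gives $R=I$ and $\hat R=W$. Suppose that $m=o(L)$ and $L=o(m^2/\ln m)$; this includes $L=\lceil4m\ln m\rceil$.

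Put $n=m-2$. The space $V_{\{1,2\}}$ consists of the Hermitian matrices whose trailing $n\times n$ block is a multiple of $I$. Let $W_0$ be that block of $W$, let $C$ consist of the last $n$ rows of $W$, and define

$$\alpha=\frac{\operatorname{tr}W_0^{-1}}{\operatorname{tr}W_0^{-2}},\qquad Z=W_0^{-1}-\alpha W_0^{-2},\qquad X=W-C^HZC.$$

The trailing block of $X$ is $\alpha I$. Moreover, $W^{-1}(W-X)W^{-1}=\operatorname{diag}(0,Z)$ and $\operatorname{tr}Z=0$. Hence $X$ is the $W$-orthogonal projection of $W$ onto $V_{\{1,2\}}$.

Let $F=W_0-I$. Then $\operatorname{tr}F=O_p(\sqrt{n/L})$. Conditioning on one row of the data shows that the corresponding row of $F$ has squared norm $n/L$, up to a relative error that tends to zero in mean. Therefore $\operatorname{tr}F^2=(1+o_p(1))n^2/L$, and

$$1-\alpha=\frac{-\operatorname{tr}F+2\operatorname{tr}F^2+O_p(n\delta^3)}{n(1+O_p(\delta))}=(2+o_p(1))\frac mL .$$

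Both $Z$ and the second column of $C$ have norm $O_p(\delta)$, so $X_{22}=1+O_p(L^{-1/2}+\delta^3)=1+o_p(m/L)$. Every $Y\in V_{\{1\}}$ has $Y_{22}=Y_{33}$. By (2),

$$L\|(\Pi_{\{1,2\}}-\Pi_{\{1\}})z\|^2=L\operatorname{dist}_W(X,V_{\{1\}})^2\ge\frac{L(X_{22}-\alpha)^2}{2\|W\|^2}=(2+o_p(1))\frac{m^2}L .$$

The penalty increment in (4) is at most $O_p(\ln m)$. Thus, for every constant $c$, EFIC prefers $\{1,2\}$ to the true support with probability tending to one. Theorem 2 applies to this family once $L\ln m/m^2\to\infty$, so the rate in (7) is sharp for it.

## 5. Conclusion

The consistency of EFIC follows from applying the identity (4) twice: adding false indices to the true support increases the criterion, and so does then deleting true ones. The residual enters only through one tail bound, so the same proof serves the Gaussian model and the actual data. Condition (7) cannot be dropped in general. Whether it can be weakened for particular noise structures, such as diagonal noise, is left open.

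## 6. Appendix

**Lemma 1.** *We have $\mu=\Omega(m^{-r})$. Further, for a constant $b>0$, the following hold with probability $1-O(l^{-\gamma})$:*

*i) $\|\Phi x\|\ge b\,m^{-r}\|x\|$ for all real $x$ with at most $2K$ nonzero entries;*

*ii) $\|\Pi_{\mathcal I}^\perp\Phi p\|\ge b\mu$ whenever $|\mathcal I|\le K$ and $\mathcal S\not\subset\mathcal I$;*

*iii) $\|\phi_i\|\le Ll^\gamma/p_i$ for $i\in\mathcal S$.*

*Proof.* For $x$ as in i), apply (2) with $R\preceq\|R\|I$, and then the restricted eigenvalue property:

$$\operatorname{dist}_R\Big(\sum_ix_ia_ia_i^H,V_\emptyset\Big)\ge\frac{\sqrt{C_{\min}}\,\min_i\|a_i\|^2}{\|R\|}\,\|x\|=\Omega(m^{-r})\,\|x\|.$$

The last step uses (1) and the norm condition. Taking $x=p-x'$, with $x'$ supported on a candidate that misses an index of $\mathcal S$, gives the bound on $\mu$. On $\mathcal E$ we have $\hat R\preceq(1+C_0)R$, so (2) and (3) give i) and ii).

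For iii), put $v=R^{-1/2}a_i$. Since $p_ia_ia_i^H\preceq R$, we have $\|v\|^2\le1/p_i$. Also $\|\phi_i\|\le\|a_ia_i^H\|_{\hat R}=v^HW^{-1}v$. By unitary invariance, this has the law of $\|v\|^2(W^{-1})_{11}=\|v\|^2L/\xi$. Here $\xi$ is the squared distance from the first row of the whitened data matrix to the span of the other rows. It is a sum of $L-m+1\ge1$ independent standard exponential variables, so $\Pr\{\xi<l^{-\gamma}\}\le l^{-\gamma}$. $\square$

*Proof of Theorem 1.* We use only the following property of the data. We can write $z=\alpha\Phi p+e$, with $\alpha\ge1/2$ on $\mathcal E$, such that for each fixed $t>0$,

$$\Pr\big\{L\|(\Pi_{\mathcal J}-\Pi_{\mathcal I})e\|^2>2t\ln l\big\}\le l^{-t+o(1)} \tag{8}$$

uniformly over $\mathcal I\subset\mathcal J$ with $|\mathcal J|\le2K$. In the Gaussian model, $\alpha=1$ and (8) is the tail of a chi-square variable with at most $2K$ degrees of freedom.

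Fix $0<\gamma'<\gamma$. At most $l^{dk}$ sets extend $\mathcal S$ by $k$ indices, and there are $O(l^{2Kd})$ nested pairs in all. By (8), outside an event of probability $l^{-\gamma'+o(1)}$, every $\mathcal J$ with $|\mathcal J|\le2K$ satisfies

$$L\|(\Pi_{\mathcal J}-\Pi_{\mathcal S})e\|^2\le2|\mathcal J\setminus\mathcal S|(d+\gamma')\ln l\qquad\text{if }\mathcal S\subset\mathcal J, \tag{9}$$

$$L\|(\Pi_{\mathcal J}-\Pi_{\mathcal I})e\|^2\le2(2Kd+\gamma')\ln l\qquad\text{for all }\mathcal I\subset\mathcal J. \tag{10}$$

Assume these bounds, the event $\mathcal E$, and the conclusions of Lemma 1. Take any candidate $\mathcal I\ne\mathcal S$ and put $\mathcal J=\mathcal I\cup\mathcal S$. The estimates below are uniform in $\mathcal I$.

*Adding false indices:* Suppose that $k=|\mathcal J\setminus\mathcal S|\ge1$. Each $\rho_i$ equals $\|\Phi x\|$ for some $x$ supported on $\mathcal J$ with $x_i=1$, so $\rho_i\ge bm^{-r}$. Condition (6) reads $\beta\ge2(d+\gamma)\ln l+2r\ln m$. Since $(\Pi_{\mathcal J}-\Pi_{\mathcal S})\Phi p=0$, (4) and (9) give

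$$g(\mathcal J)-g(\mathcal S)\ge2k\big[(\gamma-\gamma')\ln l+\ln b\big]>0$$

for large $l$.

*Deleting true indices:* Suppose that $\mathcal J\ne\mathcal I$. Every $i\in\mathcal J\setminus\mathcal I$ lies in $\mathcal S$, so $\beta+2\ln\rho_i\le O(\ln L)$ by Lemma 1-iii) and $l\le L^2$. Since $(\Pi_{\mathcal J}-\Pi_{\mathcal I})\Phi p=\Pi_{\mathcal I}^\perp\Phi p$, Lemma 1-ii) and (10) give

$$\sqrt L\,\|(\Pi_{\mathcal J}-\Pi_{\mathcal I})z\|\ge\tfrac12b\mu\sqrt L-O(\sqrt{\ln L}).$$

By (4) and (5), $g(\mathcal I)>g(\mathcal J)$ for large $l$.

Thus $g(\mathcal S)\le g(\mathcal J)\le g(\mathcal I)$, and at least one inequality is strict. Letting $\gamma'$ increase to $\gamma$ completes the proof. $\square$

It remains to treat the actual data. Weighting by $\hat R^{-1}$ biases the fit in the direction of $R$. Since $R$ belongs to every model containing $\mathcal S$, we can absorb this bias into the scalar $\alpha$.

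We use concentration on the unitary group [11, Corollary 17]. It states that if $U$ is a Haar distributed $m\times m$ unitary matrix and $f$ is $\lambda$-Lipschitz in the Frobenius norm, then for $s>0$,

$$\Pr\{f(U)\ge\mathbb Ef(U)+s\}\le e^{-ms^2/(12\lambda^2)}. \tag{11}$$

**Lemma 2.** *Assume (7), and let $\alpha=\operatorname{tr}W^{-1}/\operatorname{tr}W^{-2}$. Then $|\alpha-1|\le\delta=o(1)$ on $\mathcal E$, and $e=B(\hat R-\alpha R)$ satisfies (8).*

*Proof.* The first claim holds because $\alpha$ is a weighted mean of the eigenvalues of $W$.

For the second, apply $X\mapsto R^{-1/2}XR^{-1/2}$ to all matrices and subspaces, so that $R=I$ and $\hat R=W$. Let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product, and let $P_{\mathcal I}$ be the corresponding, nonrandom, projector onto $V_{\mathcal I}$. Fix $\mathcal I\subsetneq\mathcal J$ and put $P=P_{\mathcal J}-P_{\mathcal I}$. Write $X^\circ=X-(\operatorname{tr}X/m)I$, and define

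$$G=W^{-2}(W-\alpha I),\qquad H=G-W^\circ .$$

Both matrices are traceless by the choice of $\alpha$. On $\mathcal E$, we have $G=W-\alpha I+O(\delta^2)$ in spectral norm. Hence $\|G\|=O(\delta)$ and, on taking traceless parts, $\|H\|=O(\delta^2)$.

*Removing the random weight:* There is an $X\in V_{\mathcal J}$, $W$-orthogonal to $V_{\mathcal I}$ and with $\|X\|_W=1$, such that

$$\|(\Pi_{\mathcal J}-\Pi_{\mathcal I})e\|=\langle X,W-\alpha I\rangle_W=\langle X,G\rangle .$$

On $\mathcal E$, we have $\|X\|_F\le1+\delta$ and

$$\|P_{\mathcal I}X\|_F^2=\langle X,P_{\mathcal I}X\rangle-\langle X,P_{\mathcal I}X\rangle_W\le O(\delta)\|P_{\mathcal I}X\|_F .$$

Splitting $X=PX+P_{\mathcal I}X$ therefore gives

$$\|(\Pi_{\mathcal J}-\Pi_{\mathcal I})e\|\le(1+\delta)\|PW^\circ\|_F+O\big(\|P_{\mathcal J}H\|_F+\delta\|P_{\mathcal J}G\|_F\big). \tag{12}$$

*The remainder:* Condition on eigenvalues of $W$ for which $\mathcal E$ holds. Each of $H$ and $\delta G$ then has the law of $UDU^H$, where $U$ is Haar distributed, $\operatorname{tr}D=0$ and $\|D\|=O(\delta^2)$. The function $f(U)=\|P_{\mathcal J}(UDU^H)\|_F$ is $2\|D\|$-Lipschitz.

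Conjugation acts irreducibly on the traceless Hermitian matrices, so $UDU^H$ is isotropic in that space. Consequently,

$$\mathbb Ef^2\le\frac{(\kappa+2K)\|D\|_F^2}{m^2-1}=O\Big(\frac{(\kappa+2K)\delta^4}{m}\Big).$$

By (11), except with probability $2l^{-t}$, the remainder in (12) is

$$O\Big(\delta^2\sqrt{(\kappa+\ln l)/m}\Big)=o\Big(\sqrt{(\ln l)/L}\Big),$$

where the last step is (7).

*The main term:* Fix a Hermitian $Y$ with $\|Y\|_F=1$. The eigenvalues $x_j$ of $Y^\circ$ satisfy $\sum_jx_j^2\le1$. In an eigenbasis of $Y^\circ$,

$$L\langle Y,W^\circ\rangle=\sum_{j\le m,\ k\le L}x_j(\xi_{jk}-1),$$

with independent standard exponential variables $\xi_{jk}$. For $0<\theta<1$, the logarithm of its moment generating function is

$$L\sum_j\big[-\theta x_j-\ln(1-\theta x_j)\big]\le\frac{L\theta^2}{2(1-\theta)}.$$

Taking $\theta=s/(1+s)$ gives $\Pr\{\langle Y,W^\circ\rangle>s\}\le e^{-Ls^2/(2+2s)}$.

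The range of $P$ has dimension at most $2K$. Its unit sphere thus has a $(1/\ln l)$-net with at most $(1+2\ln l)^{2K}=l^{o(1)}$ points. The maximum of $\langle Y,W^\circ\rangle$ over this net is at least $(1-1/\ln l)\|PW^\circ\|_F$.

Outside the exceptional events above, the event in (8) therefore forces this maximum to exceed a level $s=(1-o(1))\sqrt{2t(\ln l)/L}$. Since $s\to0$, a union bound over the net gives probability at most $l^{-t+o(1)}$. $\square$

*Proof of Theorem 2.* With $\alpha$ and $e$ as in Lemma 2, we have $z=\alpha\Phi p+e$, the bound (8) holds, and $\alpha\ge1/2$ on $\mathcal E$ for large $l$. The proof of Theorem 1 applies unchanged. $\square$
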